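# Similarity Search via Hashing: A Short Proof by Random Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Gionis, Indyk and Motwani turns a locality-sensitive family with collision probabilities $0<p_2<p_1\le 1$ into a near neighbor index for $n$ points stored in blocks of size $B$. The index has $(n/B)^\rho$ tables, where $p_1=p_2^\rho$, and each table concatenates $k=\log_{1/p_2}(n/B)$ hash functions. The statement needs $k$ to be an integer. For arbitrary $k$, the best bound we know of is Ahle's, which has an extra factor $p_1^{\rho-1}$ and is proved, for $B=1$, through three analytic lemmas. We prove both bounds together by rounding $k$ with a biased coin. The three lemmas are replaced by the observation that a number which is at least $a$ and at least $b$ is at least $a^\rho b^{1-\rho}$. The success probability for a fixed query rises from $\frac12-\frac1e$ to $\frac23-\frac1e$. For $l_1$ on a bounded integer grid and a fixed radius, the same construction needs at most $\lceil (n/B)^{1/(1+\epsilon)}\rceil$ tables.

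## 1 Introduction

A near neighbor index stores a set of points so that one close to a given query can be found without scanning the set. In high dimensions a standard tool for this is *locality-sensitive hashing (LSH)*, due to Indyk and Motwani [8]. One starts from random functions under which near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. Concatenating $k$ of them keeps most far points out of the query's bucket, and building $l$ independent tables lets a near point in at least once.

Gionis, Indyk and Motwani [5, Theorem 1] showed that $k=\log_{1/p_2}(n/B)$ and $l=(n/B)^\rho$ succeed with probability at least $\frac12-\frac1e$. Their argument is brief, but it treats $k$ as a real number. For general families this matters: when $k$ is not an integer, the statement can fail however $k$ is rounded (Remark 3).

Two proofs that respect integrality are known. The usual one rounds $k$ up. It is short, but it multiplies the bound on $l$ by $1/p_1$ [2, 4]. Ahle [1] mixes tables of two lengths and lowers the factor to $1/p_1^{1-\rho}$. His proof solves a linear system, maximizes a log-concave function, and estimates a Kullback–Leibler divergence.

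This paper shows that the stronger bound is as easy as the weaker one. If each table chooses its length by a coin toss, the tables are identically distributed and a single polynomial describes all collision probabilities. Ahle's estimate then takes one line. One more line gives the exponent $1/(1+\epsilon)$ for $l_1$, without the padding and asymptotic estimates of [5].

The claim of simplicity concerns the theorem for all parameter values. When $k$ is an integer there is nothing to round, and our proof becomes the classical first-moment argument with a tighter count of blocks. In that case it improves the constant, but we do not claim that it is essentially simpler.

Section 2 fixes the notation. Section 3 gives the algorithm and all proofs. Section 4 compares them with earlier work, and Section 5 concludes.

## 2 Preliminaries

Let $S$ be a set with a distance function $D$, and let $P\subseteq S$ have $n$ points. A *block* holds up to $B$ points, where $1\le B<n$. Fix radii $r_1=r>0$ and $r_2=(1+\epsilon)r$ with $\epsilon>0$. Given a query $q\in S$, a point $p\in P$ is *near* if $D(p,q)\le r_1$ and *far* if $D(p,q)>r_2$.

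**Definition 1 ($(r,\epsilon)$-Neighbor problem)** *Preprocess $P$ so that a query is answered either by "none" or by a point of $P$ that is not far. The answer "none" is allowed only if no point is near.*

**Definition 2 ([8])** *A distribution $\mathcal H$ on functions with domain $S$ is $(r_1,r_2,p_1,p_2)$-sensitive if $\Pr_{h\sim\mathcal H}[h(p)=h(q)]$ is at least $p_1$ whenever $D(p,q)\le r_1$, and at most $p_2$ whenever $D(p,q)>r_2$.*

Throughout, $0<p_2<p_1\le1$, and we put

$$\rho=\frac{\ln 1/p_1}{\ln 1/p_2}\in[0,1),\qquad k=\log_{1/p_2}(n/B).$$

Thus $p_1=p_2^\rho$ and $p_2^k=B/n$. Probabilities are over the preprocessing, for a query fixed in advance.

## 3 The Algorithm

### 3.1 Locality-Sensitive Hashing with Random Lengths

Let

$$m=\lfloor k\rfloor,\qquad \theta=\frac{1-p_2^{\,k-m}}{1-p_2}\in[0,1).$$

To draw a function $g$, choose the length $m+1$ with probability $\theta$ and the length $m$ otherwise. Then concatenate that many independent functions from $\mathcal H$. Length zero gives a constant function. If $k$ is an integer, then $\theta=0$ and $g$ is exactly the function used in [5].

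A pair that collides under $h$ with probability $x$ collides under $g$ with probability

$$f(x)=x^m(1-\theta+\theta x).$$

The polynomial $f$ is nondecreasing on $[0,1]$, and by the choice of $\theta$,

$$f(p_2)=p_2^m\,p_2^{\,k-m}=B/n. \tag{1}$$

Each bucket is stored as a chain of blocks, all of them full except possibly the last. Figure 1 gives the two procedures.

```
Algorithm Preprocessing
  For j = 1, ..., l
    Draw g_j independently, as above
    Append each p in P to the chain of bucket g_j(p) in table j

Algorithm Query(q)
  Read the chains of g_1(q), ..., g_l(q), one block at a time
    If the block has a point within r_2 of q, return that point
    Stop once 4l blocks have been read
  Return "none"
```

Figure 1: Building and searching the index.

### 3.2 Analysis of Locality-Sensitive Hashing

Fix $q$ and, if there is a near point, fix one and call it $p^*$. Call a block *wasted* if it holds no point within $r_2$ of $q$. The two properties considered in [5], with their constant $c=4$, are the following.

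**P1** If $p^*$ exists, then $g_j(p^*)=g_j(q)$ for at least one $j$.

**P2** The $l$ chains of $q$ contain fewer than $4l$ wasted blocks in total.

Together they make the answer correct. The search never returns a far point. If $p^*$ exists, P1 provides a block that is not wasted, and P2 ensures that such a block is reached within $4l$ reads.

**Theorem 1** *Let $\mathcal H$ be $(r_1,r_2,p_1,p_2)$-sensitive with $0<p_2<p_1\le 1$, and build the index of Section 3.1 with any integer $l\ge 1/f(p_1)$. For each fixed query, **P1** and **P2** both hold with probability at least $\frac23-\frac1e>0.298$. Moreover,*

$$\frac1{f(p_1)}=\Big(\frac nB\Big)^{\rho}\ \text{ if $k$ is an integer},\qquad \frac1{f(p_1)}\le\Big(\frac nB\Big)^{\rho}p_1^{\rho-1}\ \text{ for every } k.$$

**Remark 1** *The integer case is Theorem 1 of [5], with a larger probability. The general case with $B=1$ gives Ahle's bound on the number of tables [1]. Since $(\frac13+\frac1e)^3<\frac1e$, using $\lceil3\ln(1/\delta)\rceil$ independent indices brings the error probability below any $\delta\in(0,1)$.*

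**Proof:** Let $X$ count the pairs $(j,p)$ such that $p$ is far and lies in the $j$th chain of $q$. By (1), $\mathbb E X\le l\,n\,f(p_2)=lB$. At most $l$ blocks in these chains are not full, so a failure of P2 forces $X\ge 3lB$. By Markov's inequality and the independence of the tables,

$$\Pr[\text{P1 or P2 fails}]\le(1-f(p_1))^l+\frac{\mathbb E X}{3lB}\le\frac1e+\frac13 .$$

If $k$ is an integer, then $f(p_1)=p_1^k=(B/n)^\rho$. In general, $1-\theta+\theta p_1$ is at least $1-\theta+\theta p_2$ and also at least $p_1$. Hence

$$f(p_1)\ \ge\ p_2^{\rho m}\,(1-\theta+\theta p_2)^{\rho}\,p_1^{1-\rho}\ =\ (B/n)^\rho\,p_1^{1-\rho}. \tag{2}$$

□

This is the entire proof of the main theorem. The next two remarks concern its scope.

**Remark 2 (Shared chains)** Like the proof in [5], Theorem 1 counts only collisions under the $g_j$. Suppose each table also maps its buckets to $M\ge 2n/B$ chains by an independent function under which distinct keys collide with probability at most $1/M$. Then $\mathbb E X\le l\,n\,(B/n+1/M)\le\frac32 lB$, and the same proof gives success probability at least $\frac12-\frac1e$.

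**Remark 3 (The extra factor cannot be dropped)** Let $B=1$, and let $S$ consist of $q$ and $n$ data points, with $D(q,p^*)=r_1$ and all other pairs at distance $2r_2$. With probability $1/n$, let $h$ identify $q$ with $p^*$ and no other pair. Otherwise let $h$ be injective. This family is $(r_1,r_2,1/n,1/n^2)$-sensitive, so $k=\rho=\frac12$.

Take $l\le(n-1)/4$ tables, with any lengths chosen before the functions are drawn. If some length is zero, P2 fails. If none is, P1 has probability at most $l/n$. Constant success probability therefore requires $l=\Omega(n)$. Here $n^\rho=\sqrt n$, while $n^\rho p_1^{\rho-1}=n$.

### 3.3 The $l_1$ Norm

Now let $S=\{0,\dots,C\}^d$ with the $l_1$ distance; $C=1$ is the Hamming cube. We may assume $r_2<Cd$, since otherwise every data point is a valid answer.

The bit-sampling family of [5] chooses $(i,t)$ uniformly from $\{1,\dots,d\}\times\{1,\dots,C\}$ and reports whether the $i$th coordinate is at least $t$. Exactly $\|p-q\|_1$ of these $Cd$ tests separate $p$ from $q$. With $z=r/(Cd)$, the family is therefore $(r_1,r_2,1-z,1-(1+\epsilon)z)$-sensitive.

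**Fact 1** *If $z>0$, $p_1=1-z$ and $p_2=1-(1+\epsilon)z>0$, then $1/f(p_1)\le(n/B)^{1/(1+\epsilon)}$ and $\rho\le\frac1{1+\epsilon}$.*

**Proof:** Bernoulli's inequality states that $(1-y)^{1+\epsilon}\ge1-(1+\epsilon)y$ for $0\le y\le1$. Applying it to each factor of $f(p_1)=(1-z)^m(1-\theta z)$ gives

$$f(p_1)^{1+\epsilon}\ge f(p_2)=B/n.$$

Applying it to $1-z$ alone gives $p_1^{1+\epsilon}\ge p_2$, which is the bound on $\rho$. □

For running times we charge unit cost for operations on words of $O(\log(ndC))$ bits, and keep the hash functions in main memory.

**Corollary 1** *For data and queries in $\{0,\dots,C\}^d$ under $l_1$, and given $r,\epsilon>0$, the $(r,\epsilon)$-Neighbor problem can be solved with $l=\lceil(n/B)^{1/(1+\epsilon)}\rceil$ tables. Each fixed query is answered correctly with probability at least $\frac12-\frac1e$, using at most $4l$ block reads and $O(dBl)$ time. For $B=1$ the query time is $O(dn^{1/(1+\epsilon)})$.*

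**Proof:** By Theorem 1 and Fact 1, it suffices to locate a chain in $O(d)$ time in a way that satisfies Remark 2. We follow the implementation of [5]. For each table and each axis $i$, store an array $A_i[0..C]$, where $A_i[v]$ is the number of distinct thresholds $t\le v$ that $g$ tests on that axis. Then $g(x)=g(y)$ exactly when $A_i[x_i]=A_i[y_i]$ for all $i$.

Choose a prime $M>\max(C,2n/B)$ and independent uniform residues $a_1,\dots,a_d$ modulo $M$. Send $x$ to the chain numbered $\sum_i a_iA_i[x_i]\bmod M$, whose first block has a fixed address. This takes $O(d)$ time. Distinct keys differ modulo $M$ in some coordinate, so they collide with probability $1/M$. Finally, scanning a block takes $O(dB)$ time. □

As in [5], the guarantee is for one radius. Approximate *nearest* neighbor search uses indices for several radii [5, 6], and we do not alter that reduction.

## 4 Previous Work

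The LSH framework is due to Indyk and Motwani [8]; see also the journal version [6] and the survey [2]. The block model and the form of P1 and P2 used here come from [5]. Bounding missed near points by independence and far collisions by Markov's inequality is the argument of those papers. Christiani [4] gives a concise version with $k$ rounded up.

The closest work is Ahle's [1]. The idea of combining the lengths $\lfloor k\rfloor$ and $\lceil k\rceil$ is his, and so is the bound $n^\rho p_1^{\rho-1}$. He builds about $a$ short and $b$ long tables, where $a$ and $b$ solve two linear equations. In our notation, for non-integer $k$, his solution satisfies $b/(a+b)=\theta$ and $a+b=1/f(p_1)$, so the two proofs estimate the same quantity.

Ahle maximizes this quantity over the fractional part of $k$ (his Lemma 1), expresses the maximum through a divergence, and bounds the divergence (his Lemmas 2 and 3). That route also yields the exact worst case, which we do not compute. For the stated bound, inequality (2) replaces all three lemmas. Because our tables are identically distributed, we also need neither a separate rounding of $a$ and $b$, nor his case distinction at $p_1=\frac12$, nor his hypothesis $p_2>1/n$.

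Concatenating a random number of hash functions transforms collision probabilities by a probability generating function, of which $f$ is an example. This device appears in the work of Chierichetti and Kumar [3]. The bound $\rho\le1/(1+\epsilon)$ without padding is standard [2, 6], and Fact 1 only extends it to the randomly rounded function. For the Hamming cube, Har-Peled and Mahabadi [7] give another short treatment, based on sampling coordinates independently. It does not address general families or blocks.

## 5 Conclusions

With the length of each table rounded at random, the theorem of Gionis, Indyk and Motwani and Ahle's extension to non-integer $k$ follow from one count of collisions and one comparison with a geometric mean. For general families, Remark 3 shows that no choice of lengths removes the factor $p_1^{\rho-1}$. For $l_1$ on a bounded integer grid, $\lceil(n/B)^{1/(1+\epsilon)}\rceil$ tables suffice at any given radius.
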